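# Minimax Containment Residual of Saturated Followers under Undisclosed Leader Motion and Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nematollahi, Khorasani and Meskin steer attacked followers to the convex hull of leaders with undisclosed dynamics, up to a residual caused by a linear command filter. This paper asks how far arbitrary deterministic causal control can lower that residual. The followers are saturated integrator chains with $m$ outputs and relative degree $d\ge2$. The leaders have speed at most $V$ and may coincide, and the attacks leave an input authority $U>0$. With these bounds known, the minimax residual on every leader-rooted digraph is $c_{d,m}V(V/U)^{1/(d-1)}$, where $c_{2,m}=1$ and $c_{d,m}=2d/\pi+O(d^{1/3})$ uniformly in $m$. In normalized units, every command generator with this asymptotic accuracy reproduces all leader paths with the fixed delay $2d/\pi$, up to a worst-case deviation of exact order $d^{1/3}$. Linear time-invariant filters attain the leading term and are optimal for $d=2$. None is optimal for any $d\ge4$, or for $d=3$ with scalar output.

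## I. INTRODUCTION

Output containment asks followers to approach the convex hull of moving leaders. The architecture of [1] does this without a leader model and despite actuator attacks. Its network layer produces commands that converge to the hull. A linear filter then smooths each command so that the follower can execute it, which leaves a residual in the physical output. In [1], this residual is attributed to the lack of command derivatives, but no lower bound is given. A faster filter reduces the residual and demands more input. The relevant question is therefore how small the residual can be at a given input authority.

Related tracking games arise in safe motion planning. Error bounds for specific pairs of models are computed by Hamilton–Jacobi reachability [2] or by constructing barriers [3]. Nonlinear reference filters with bounded derivatives are also available [4]. These works do not give the dependence of the optimal error on the relative degree.

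For linear filters, the question is a case of Stechkin's problem of approximating differentiation [5], which is dual to the Landau–Kolmogorov inequality on the half-line. Matorin's bound [6] is sharp in orders two and three, and Schoenberg and Cavaretta [7] characterized the constants in all orders; see also [8]. High-order asymptotics for an $L_2$ version appear in [9]. These results, like Bode-type integrals [10], do not directly constrain nonlinear controllers. The distinction matters for peak-to-peak performance, where nonlinear control gives no advantage in some problems [11] and a strict advantage in others [12].

This paper treats the nonlinear problem for saturated integrator chains. First, the network and the attacks are eliminated exactly, leaving one constant $c_{d,m}$. Second, this constant is bracketed within a factor of two for every $d$. Third, it is shown to be $2d/\pi+O(d^{1/3})$, through a rigidity theorem which forces nearly optimal command generators to act as delay lines. Finally, nonlinear generators are constructed that beat every linear time-invariant filter when $d\ge4$, and when $d=3$, $m=1$. This covers the relative degree and output dimension of the quadrotors in [1]. The last two results are the main contributions.

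## II. Problem Formulation

### A. Network Topology

**Assumption 1.** The communication digraph is fixed, and each follower can be reached from some leader.

We use one result of [1], namely Theorem 2 and the last step of its proof. Under Assumption 1 and for bounded Lipschitz leaders, the distributed protocol given there has a unique complete solution. Its states $\sigma_i$ are bounded and satisfy $\sigma_i-\sigma_i^\star\to0$, where $\sigma_i^\star$ is a convex combination of the leaders with constant weights.

### B. Followers' Dynamics

Fix a follower and omit its index. Its dynamics are

$$y^{(d)}=\Delta(t)u+w(t),\qquad y\in\mathbb R^m,\qquad \|u\|\le\bar u,\qquad d\ge2, \tag{1}$$

with Euclidean norms. The state $(y,\dots,y^{(d-1)})$ is measured, and its initial value is arbitrary. The other followers may have different orders and bounds. This is the integrator-chain case of [1], with saturation added and without zero dynamics or state-correlated attacks. Remark 1 explains how the lower bounds apply to the full model.

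### C. Leaders' Dynamics

**Assumption 2.** Each leader path $\phi_\ell:[0,\infty)\to\mathbb R^m$ is bounded and $V$-Lipschitz. As in [1], the position bound may depend on the path, and leaders may coincide.

### D. Actuator Attacks

**Assumption 3.** The signals $\Delta,w$ are continuous and bounded, $s^T\Delta(t)s\ge\chi\|s\|^2$ for all $s$, and $\|w(t)\|\le W$. Moreover,
$$U:=\chi\bar u-W>0 .$$

A *design* is a deterministic causal rule that produces continuous inputs from the leaders' positions and the followers' states. It must give a unique complete solution for all leaders in Assumption 2 and all continuous bounded attacks with uniformly positive $\Delta$. It may be nonlinear, time-varying and centralized, and it may know $V,\chi,W$.

**Problem 1.** Under Assumptions 1–3, determine
$$\varepsilon^\star=\inf_{\text{designs}}\ \sup_{\text{leaders, attacks}}\ \limsup_{t\to\infty}\ \operatorname{dist}\big(y(t),\operatorname{co}\{\phi_\ell(t)\}\big).$$

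## III. Control Architecture and Main Results

### A. Command Generators and Exact Reduction

Let $\mathcal L$ be the set of 1-Lipschitz paths $\phi:\mathbb R\to\mathbb R^m$ that vanish for $t\le0$. A *generator* is a map $Y:\mathcal L\to W^{d,\infty}_{\rm loc}(\mathbb R;\mathbb R^m)$ such that:

- $Y\phi$ vanishes for $t\le0$, and $\|(Y\phi)^{(d)}\|_\infty\le1$;
- paths that agree up to time $t$ have images that agree up to time $t$.

Define
$$E(Y)=\sup_{\phi\in\mathcal L}\|Y\phi-\phi\|_\infty,\qquad c_{d,m}=\inf_YE(Y).$$
Measuring time in units of $\theta=(V/U)^{1/(d-1)}$ and length in units of $V\theta$ turns the bounds $V,U$ into $1,1$.

A *linear generator* has the form $Y\phi=K*\dot\phi$. Here the scalar step response $K$ vanishes for $t\le0$, the function $g=1-K$ lies in $L_1(0,\infty)$, and $\mu=K^{(d)}$ is a measure of total variation $\|\mu\|\le1$. Then
$$\phi-Y\phi=g*\dot\phi,\qquad (Y\phi)^{(d)}=\mu*\dot\phi,\qquad E(Y)=\|g\|_1 .$$
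A time dilation normalizes $\|\mu\|$, so the best linear value is
$$\ell_d=\inf_K I(K),\qquad I(K)=\|g\|_1\|\mu\|^{1/(d-1)}, \tag{2}$$
where $\mu$ may now be any finite measure. Matrix kernels do no better, as one sees by restricting to a diagonal entry. Clearly $c_{d,m}\le\ell_d$.

We will twice use a *slow return*. Multiply the Taylor polynomial of a given state by a smooth cutoff on the time scale $T$. By Leibniz's rule, the product has $d$th derivative $O(1/T)$. Thus any bounded set of states can be steered to zero in a common finite time, along uniformly bounded paths with arbitrarily small $d$th derivative.

**Lemma 1.** Suppose a causal map assigns to every bounded $V$-Lipschitz path $\phi$ a function $y\in W^{d,\infty}_{\rm loc}$ with
$$\operatorname*{ess\,lim\,sup}_{t\to\infty}\|y^{(d)}\|\le U,\qquad \limsup_{t\to\infty}\|y-\phi\|\le\varepsilon .$$
Then $\varepsilon\ge c_{d,m}V\theta$.

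*Proof:* Normalize $V=U=1$, and consider paths in the ball of integer radius $n\ge1$. Some finite path on an interval $[0,T]$ has the property that all its continuations in this ball satisfy
$$\|y^{(d)}\|\le1+1/n,\qquad\|y-\phi\|\le\varepsilon+1/n\quad\text{a.e. on }[T,\infty).$$
Otherwise every finite path could be extended by a segment of length at least one that contains a violation. By causality, concatenating such segments would contradict the hypothesis. Extend the path so that it ends at the origin and $T>0$.

For $\phi\in\mathcal L$, let $y[\phi]$ be the response to this path followed by the projection of $\phi$ onto the ball, with $T$ as the new time origin. All these responses have the same state at time zero. Hence $Y_n\phi=\frac12(y[\phi]-y[-\phi])$ starts at rest. It is causal and obeys both bounds relative to the projected path.

The functions that start at rest and satisfy $\|y^{(d)}\|_\infty\le2$ form a compact set under locally uniform convergence. By Tychonoff's theorem, $(Y_n)$ has a cluster point $Y$. Causality and the bounds pass to the limit, so $Y$ is a generator with $E(Y)\le\varepsilon$. ∎

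**Theorem 1.** Under Assumptions 1–3,
$$\varepsilon^\star=c_{d,m}\,V\,(V/U)^{1/(d-1)} .$$
This value is approached by distributed designs that use the network layer of [1] and keep the follower states bounded.

*Proof:* For the lower bound, let all leaders follow one path $\phi$, and fix admissible attacks on the other followers. Run a design with $\Delta=(U/\bar u)I$ and $w=0$. This defines a causal map $\phi\mapsto y$ with $\|y^{(d)}\|\le U$. The same trajectory solves the closed loop under the admissible signals $\Delta=\chi I$ and $w(t)=-Wu(t)/\bar u$. Lemma 1 therefore applies.

For the upper bound, fix a generator $Y$ with finite error and a small $\delta>0$. Set
$$\dot q=(V+\delta)\frac{\sigma_i-q}{\max\{\|\sigma_i-q\|,\delta\}},\qquad q(0)=0 .$$
The path $\sigma_i^\star$ is $V$-Lipschitz and $\sigma_i-\sigma_i^\star\to0$. So, at large times, $\|q-\sigma_i^\star\|$ decreases at rate at least $\delta/2$ whenever it exceeds $2\delta$. Thus $\limsup\|q-\sigma_i^\star\|\le2\delta$.

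Apply $Y$ to $q$, scaled to speed $V+\delta$ and authority $U-2\delta$. Add a slow return from the follower's initial state, with $d$th derivative at most $\delta$. The sum $\hat y$ has the same initial state as $y$, and $\|\hat y^{(d)}\|\le U-\delta$. Choose
$$s=\Big(\frac{d}{dt}+1\Big)^{d-1}(y-\hat y),\qquad u=-\bar u\,\frac{s}{\max\{\|s\|,\delta'\}} .$$
As long as $\|s\|\le2\delta'$, the derivatives of $y-\hat y$ of orders below $d$ are $O(\delta')$. For $\delta'\le\|s\|\le2\delta'$ and small $\delta'$, it follows that
$$\tfrac{d}{dt}\|s\|\le-\chi\bar u+W+U-\delta+O(\delta')<0 .$$
Since $s(0)=0$, we have $\|s\|\le\delta'$, and hence $\|y-\hat y\|\le\delta'$, at all times. Both $y$ and $y^{(d)}$ are bounded, so the state is bounded. Letting $\delta',\delta\to0$ gives $\varepsilon^\star\le E(Y)V\theta$. ∎

**Remark 1.** Lemma 1 involves no plant model. It applies to the general followers of [1] with relative degree $d$ in every channel, provided that $U$ is an ultimate bound on $\|y^{(d)}\|$ valid for all leaders of speed $V$. The lower bound also survives a separation of the leaders. Translating a fixed formation contained in a ball of radius $\rho$ forces a residual of at least $c_{d,m}V\theta-\rho$.

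### B. Explicit Bounds

The upper bound below is the filter form of Matorin's estimate [6]. The lower bound compares two leader paths with a common past, a standard device for causal problems (see, e.g., [13]).

**Theorem 2.** Let $b_d=(1-1/d)\,((d-1)!)^{1/(d-1)}$. For all $d\ge2$ and $m\ge1$,
$$2^{1/(d-1)}b_d\le c_{d,m}\le\ell_d\le2b_d .$$
In particular, $c_{2,m}=\ell_2=1$.

*Proof:* Work along one coordinate axis. Let $t+e(t)$ be the response of $Y$ to the unit ramp, so that $|e|\le E(Y)$. If the leader reverses at time $s>0$, it is at $s-T$ at time $s+T$. Taylor's formula at $s$ gives
$$2T-\frac{T^d}{d!}+\sum_{j=1}^{d-1}e^{(j)}(s)\frac{T^j}{j!}\le2E(Y).$$
Average over $s$ with a smooth compactly supported density dilated by a factor $S$. After integration by parts, the sum contributes $O(1/S)$. Let $S\to\infty$ and take $T^{d-1}=2(d-1)!$ to obtain the lower bound.

For the upper bound, let $K'$ be the B-spline of unit integral with knots
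$$t_j=h\big(1-\cos(j\pi/d)\big),\qquad 0\le j<d .$$
It is nonnegative, so $\|g\|_1$ equals its mean $\frac1d\sum t_j=h(1-1/d)$. Up to sign, $\mu$ is $(d-1)!$ times the divided difference at these knots, whose coefficients alternate in sign. The Chebyshev polynomial $T_d(t/h-1)$ takes alternating values $\pm1$ at the knots. Its divided difference is
$$2^{d-1}h^{-d}\sum_j(t_j-h)=-(2/h)^{d-1}.$$
Hence $\|\mu\|=(d-1)!\,(2/h)^{d-1}$ and $I(K)=2b_d$. ∎

### C. The Sharp Asymptotic Constant and the Delay Law

In this subsection $d\ge18$, and $C$ denotes absolute constants. Put
$$\tau=2d/\pi,\qquad L=d^{1/3},\qquad M(s)=(1+Ls)^{-16},$$
$$B(s)=\prod_{j=1}^d(1+se^{\mathrm i\vartheta_j}),\qquad\vartheta_j=\frac{\pi(2j-1-d)}{2d}.$$
This is the Butterworth polynomial, familiar from linear-quadratic control [14]. Its roots have real part at most $-1/d$, and
$$B(s)B(-s)=1+(-1)^ds^{2d}. \tag{3}$$
Let $h_+,h_-,\varrho,h_0$ be the integrable kernels whose transforms on the imaginary axis are, respectively,
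$$\frac{M(s)}{B(s)},\qquad\frac{M(s)}{B(-s)},\qquad\frac{(-s)^dM(s)}{B(-s)},\qquad\frac1{M(s)B(s)} .$$
All four decay exponentially, and $h_+,h_0$ are causal.

**Lemma 2.** With $\tilde h_\pm(x)=Lh_\pm(Lx\pm\tau)$,
$$\int(1+|x|)^2|\tilde h_\pm(x)|\,dx\le C, \tag{4}$$
$$\|\varrho\|_1+\|h_+^{(d-1)}\|_1\le C/d, \tag{5}$$
$$|h_0(t)|\le CL^{-1}e^{(t-\tau)/L}. \tag{6}$$

*Proof:* Let $\Lambda(s)=\tau s-\log B(s)$. For $k=1,2,3$ we have $\sum_je^{\mathrm ik\vartheta_j}=\sin(k\pi/2)/\sin(k\pi/2d)$. Therefore, for $|s|<1$,
$$\Lambda(s)=O(1/d)\,s+\Big(\frac{2d}{9\pi}+O(1/d)\Big)s^3+\sum_{k\ge4}O(d)\,s^k . \tag{7}$$
For $j=1,2,3$, the $j$th derivative of $\xi\mapsto\Lambda(\pm\mathrm i\xi/L)$ is at most $C(1+|\xi|)^{5j}$ in modulus. For $|\xi|\le L/2$ this follows from (7). For $|\xi|>L/2$, the location of the roots gives the bound $Cd^{j+1}L^{-j}\le CL^{5j}$.

The Fourier transform of $\tilde h_\pm$ is $(1+\mathrm i\xi)^{-16}e^{\Lambda(\pm\mathrm i\xi/L)}$, and $|e^\Lambda|\le1$ on the axis by (3). So this transform and its first three derivatives are bounded by $C/(1+|\xi|)$. Plancherel's theorem and the Cauchy–Schwarz inequality give (4).

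The transforms of the kernels in (5), and their first derivatives, are bounded by $Cd^22^{-d}$ for $|\omega|\le1/2$ and by $Cd^2|L\omega|^{-16}$ elsewhere. The same two tools give (5).

For (6), let $\beta=1/L\le1/2$ and $A=x^2+\beta^2$. Poisson's formula and (3) give
$$\log|B(\beta+\mathrm i\omega)|\ge\tau\beta\int_1^\infty\frac{(A+\omega^2)\log x}{(A+\omega^2)^2-4x^2\omega^2}\,dx .$$
For $\omega^2\le3/2$ the denominator is at most $A^2$. Using $A^{-1}\ge(1-\beta^2)x^{-2}$ and $A^{-2}\ge x^{-4}/4$, we obtain
$$\log|B(\beta+\mathrm i\omega)|\ge\tau\beta\Big(1-\beta^2+\frac{\omega^2}{36}\Big)\ge\frac\tau L-1-0+\frac{(L\omega)^2}{60}.$$
For $\omega^2>3/2$, use $|B(\beta+\mathrm i\omega)|\ge|B(\mathrm i\omega)|\ge|\omega|^d$. Laplace inversion on $\operatorname{Re}s=\beta$ now yields
$$|h_0(t)|\le Ce^{t/L}\big(L^{-1}e^{-\tau/L}+L^{16}(3/2)^{-d/2}\big).$$
Since $\tau/L\le d^{2/3}$, the second term in parentheses is at most $C$ times the first. ∎

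The next lemma shows that a smooth signal starting at rest stays small until shortly before time $\tau$.

**Lemma 3.** Let $\psi\in W^{d,\infty}_{\rm loc}(\mathbb R;\mathbb R^m)$ vanish for $t\le0$. Suppose that $\|\psi^{(d)}\|_\infty\le2$ and $\|\psi(t)\|\le A+2(t-\tau)_+$ for all $t$. Then
$$\|\psi(\tau-x)\|\le C(A+L)e^{-x/L},\qquad x\ge0 .$$

*Proof:* Let $z$ be the result of applying the causal filter $M$ to $B(d/dt)\psi$. Then $z$ vanishes for $t\le0$, and $\psi=h_0*z$. By (3),
$$z=h_-*\psi+\varrho*\psi^{(d)} . \tag{8}$$
For $t\ge0$ we have $\|\psi(t-s)\|\le A+2t+2|s+\tau|$. So (4) and (5) give $\|z(t)\|\le C(A+L+t)$. By (6),
$$\|\psi(\tau-x)\|\le\frac CL\int_0^\infty e^{-(x+t)/L}(A+L+t)\,dt ,$$
which is the claim. ∎

Define the distance of a generator from the pure delay $\tau$ by
$$R(Y)=\sup_{\phi\in\mathcal L,\ t\in\mathbb R}\|Y\phi(t+\tau)-\phi(t)\| .$$

**Theorem 3.** There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and $m\ge1$,
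$$\frac{2d}\pi-Cd^{1/3}\le c_{d,m}\le\ell_d\le\frac{2d}\pi+Cd^{1/3}. \tag{9}$$
Moreover, every generator with finite excess $D=(E(Y)-\tau)_+$ satisfies
$$cL\le R(Y)\le D+CL\log(2+D/L). \tag{10}$$

*Proof:* Take $K'=h_+$. By (5), this is a linear generator for large $d$. By (4),
$$\|g\|_1\le\tau+\int|t-\tau|\,|h_+(t)|\,dt\le\tau+CL .$$
This proves the upper bound in (9).

Now let $Y$ be any generator with $\varepsilon=E(Y)<\infty$, so that $R=R(Y)\le\varepsilon+\tau$. We bound $R$ in terms of itself. Fix $\phi$, $x\in[0,\tau]$, $t\ge-x$ and a unit vector $n$. Let $\tilde\phi$ agree with $\phi$ until $t_0=t+x$, and then move with velocity $-n$. The function $\psi=(Y\phi-Y\tilde\phi)(t_0+\cdot)$ satisfies Lemma 3 with $A=2R$. Also,
$$n^TY\tilde\phi(t+\tau)\le n^T\phi(t_0)-(\tau-x)+\varepsilon\le n^T\phi(t)+2x-\tau+\varepsilon .$$
Add the bound on $\psi(\tau-x)$ and maximize over $n$. For an absolute $C_0\ge1$, this gives
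$$\|Y\phi(t+\tau)-\phi(t)\|\le\varepsilon-\tau+2x+C_0(R+L)e^{-x/L}. \tag{11}$$
For $x>\tau$, (11) holds trivially. For $t<-x$ we have $\phi(t)=0$, and Lemma 3 applied to $Y\phi$ bounds the left side by the last term alone.

Choose $x=L\log(C_0(1+R/L))$, so that the last term equals $L$. Then
$$R\le D+2L\log(1+R/L)+CL .$$
This implies $R\le2D+CL$, and substituting back gives the upper bound in (10). If $\varepsilon\le\tau$, then $R\le CL$ and so $x\le CL$. The right side of (11) is nonnegative, whence $\varepsilon\ge\tau-CL$. This completes (9).

Finally, suppose $R(Y)/L\to0$ along a sequence of generators with $d\to\infty$. Let $\psi$ be the first coordinate of the response to the unit ramp on the first axis. Then $|\psi(t)-(t-\tau)_+|\le R$. Evaluating (8) at $Lx<0$, where $z=0$, gives
$$\int\tilde h_-(x')(x-x')_+\,dx'=O\big((R+1)/L\big)\to0 .$$
By (7) and dominated convergence, $\tilde h_-$ converges in $L_2$ to the kernel $h_\infty$ with transform
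$$H(s)=(1+s)^{-16}e^{-2s^3/(9\pi)} .$$
By (4), it also converges in $L_1((1+|x|)dx)$. Passing to the limit and differentiating twice shows that $h_\infty$ vanishes for $x<0$. Its Laplace transform is therefore bounded and analytic in the right half-plane, and continuous up to the axis. It agrees with $H$ on the axis, hence throughout the half-plane. But $H$ is unbounded on the ray $\arg s=\pi/3$. This contradiction proves the lower bound in (10). ∎

**Remark 2.** The upper bound in (10) holds on every leader path. A generator that is nearly optimal in the worst case must therefore lag by about $\tau$ even behind a leader moving in a straight line at full speed.

**Corollary 1.**

1. Every filter $\prod_{j=1}^d(1+T_js)^{-1}$ with $T_j>0$ has $I(K)\ge(d-1)d^{-1/(d-1)}$. As $d\to\infty$, such filters lose a factor of at least $\pi/2-o(1)$.
2. If the whole path $\phi\in\mathcal L$ is disclosed in advance, some $y$ has $\|y^{(d)}\|_\infty\le1$ and $\|y-\phi\|_\infty\le\pi$, for every $d\ge2$.

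*Proof:* For the first claim, scale time so that $\|g\|_1=\sum T_j=d$. For $s>0$, the Laplace transform of $\mu$ and the AM–GM inequality give $\|\mu\|\ge s^{d-1}/(1+s)^d$. Take $s=d-1$ and compare with (9).

For the second, let $y=k*\phi$ with Bohman's kernel $k(t)=4\pi\cos^2(t/2)/(\pi^2-t^2)^2$ [15]. This is a probability density with second moment $\pi^2$ and spectrum in $[-1,1]$. Thus $\|y-\phi\|_\infty\le\pi$, and Bernstein's inequality gives $\|y^{(d)}\|_\infty\le\|\dot y\|_\infty\le1$. ∎

### D. Strict Suboptimality of Linear Command Filters

For $K$ as in (2) and $F\in W^{d,\infty}(0,\infty)$, integration by parts with a cutoff gives
$$-F^{(d-1)}(0)=(-1)^d\int F\,d\mu+\int_0^\infty F^{(d)}g\,dt . \tag{12}$$
We first derive the properties of an optimal filter that a nonlinear generator can exploit. The duality and zero-counting methods are classical [5], [7].

**Lemma 4.** Let $d\ge4$. There is a linear generator with $\|\mu\|=1$ and $\|g\|_1=\ell_d$ such that:

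- (a) the zeros of $g$ are isolated, and there is a first zero $s_1$;
- (b) $\mu$ has an atom of mass $-a_-<0$ at some $t_-\in[0,s_1)$;
- (c) for all small $r>0$, $\operatorname{sgn}g$ is not periodic almost everywhere on $[r,\infty)$.

*Proof:* Write $\ell=\ell_d$ and $\lambda=\ell/(d-1)$. We have
$$K(t)=\int\frac{(t-s)_+^{d-1}}{(d-1)!}\,d\mu(s). \tag{13}$$
So weak-* compactness and Fatou's lemma give a minimizer, and scaling shows that $\|\mu\|=1$. By (2) and the AM–GM inequality, every filter satisfies $\|g\|_1+\lambda\|\mu\|\ge\ell+\lambda$.

Let $\Gamma$ be the maximum of $-F^{(d-1)}(0)$ subject to $\|F\|_\infty\le\lambda$ and $\|F^{(d)}\|_\infty\le1$. It is attained by the Arzelà–Ascoli theorem, and (12) gives $\Gamma\le\ell+\lambda$. Conversely, apply the Hahn–Banach theorem to the pairs $(F,F^{(d)})$ with $F\in C_c^\infty[0,\infty)$. This yields measures $\tilde\mu,\tilde g$ that satisfy (12) and $\lambda\|\tilde\mu\|+\|\tilde g\|\le\Gamma$. That identity says $(1_{[0,\infty)}-\tilde g)^{(d)}=\tilde\mu$, so the measures define a filter. Hence $\Gamma=\ell+\lambda$.

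For a maximizer $F$, equality in (12) now forces
$$F^{(d)}=\operatorname{sgn}g\ \text{ a.e. on }\{g\ne0\},\qquad(-1)^dF=\pm\lambda\ \text{ on }\operatorname{supp}\mu^\pm . \tag{14}$$

*(a)* Since $F$ is Lipschitz, the supports of $\mu^+$ and $\mu^-$ are a positive distance apart. Therefore $K^{(d-1)}$, and by repeated integration $g$, is piecewise monotone on bounded intervals. It suffices to show that $g$ vanishes on no interval.

Suppose the first such interval starts at $T$. Setting $g=0$ beyond $T$ does not increase $\|\mu\|$, so optimality gives $g=0$ on $[T,\infty)$. Let $g$ have $J$ zeros in $(0,T)$, and put $N=J+d$. The compactly supported function $K'$ has at least $J$ sign changes, and each further differentiation adds one. By (14), $F$ takes the values $\pm\lambda$ alternately at points $0\le t_1<\dots<t_N=T$. After a change of sign, we may assume in this step that $F(T)=-\lambda$.

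Rolle's theorem gives the following count. If $\Phi^{(d)}$ has a strict constant sign on each of the $J+1$ intervals cut out by the zeros of $g$, then
$$\Phi^{(j)}\text{ has at most }N-j\text{ zeros in }[0,T],\qquad j\le d-1. \tag{15}$$
Now $F'$ vanishes at $t_2,\dots,t_N$. By (15), the interlacing zeros of $F''$ and $F'''$ supplied by Rolle's theorem are all their zeros. This step uses $d\ge4$. Since $T$ is a minimum of $F$, we get $F''(T)>0$. Since $F'''$ does not vanish between the last zero of $F''$ and $T$, we also get $F'''(T)>0$. Thus $F(t')<F(2T-t')$ for some $t'\in(t_{N-1},T)$.

For small $\epsilon>0$, the function $\Phi(t)=F(t)-(1-\epsilon)F(2T-t)$ satisfies the hypothesis of (15). It has the sign of $F$ at each $t_j$, and $\Phi(t')<\Phi(T)<0$. It therefore rises and falls alternately along $t_1,\dots,t_{N-1},t',T$. This gives $N-1$ zeros of $\Phi'$ in $(0,T)$. Since also $\Phi'(T)=0$, (15) is violated.

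So the zeros of $g$ are isolated. There is at least one, because otherwise the bounded function $F$ would be a polynomial of degree $d$.

*(b)* By (a) and (14), the set $\{|F|=\lambda\}$ is discrete, so $\mu$ is atomic. Applying (12) to a constant function shows that $\|\mu^-\|=1/2$. Suppose $\mu\ge0$ on $[0,s_1)$, and put $\rho^{d-1}=2(d-1)!$. From (13) and $K(s_1)=1$,
$$K(t)\le(t/s_1)^{d-1}\quad(0\le t\le s_1),$$
$$K(s_1+t)\ge(1+t/s_1)^{d-1}-(t/\rho)^{d-1}\quad(t\ge0).$$
Integrating $|g|$ over $[0,s_1+\rho]$ gives
$$\ell\ge\Big(1-\frac1d\Big)s_1+\frac{(d-1)\rho^2}{2s_1}-\frac\rho d\ge\rho\Big[\Big(1-\frac1d\Big)\sqrt{2d}-\frac1d\Big].$$
For $d\ge4$ this exceeds $2\rho(1-1/d)>2b_d$, contrary to Theorem 2.

*(c)* Suppose $\operatorname{sgn}g$ has period $a$ on $[r,\infty)$. There $F(\cdot+a)-F$ is a bounded polynomial, hence a constant, and this constant is zero because $F$ is bounded. So $F|_{[r,\infty)}$ extends periodically to $\mathbb R$ with the same bounds.

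Fix $b>0$ such that $g>1/2$ on $[0,b]$. Applying (12) to the extension, with origin at $r-b$, gives
$$|F^{(d-1)}(r)|\le\lambda+\|g-1_{[0,b]}\|_1<\lambda+\ell .$$
The middle quantity does not depend on $r$, while $|F^{(d-1)}(r)|\to\lambda+\ell$ as $r\to0$. This proves (c). ∎

**Theorem 4.** We have $c_{d,m}<\ell_d$ for all $d\ge4$ and $m\ge1$. Also $c_{3,1}<\ell_3=4\sqrt2/3$. In particular, for scalar outputs and $d\ge2$, a linear generator is optimal if and only if $d=2$.

*Proof for $d\ge4$:* The idea is that a nearly worst-case leader history can be recognized in advance and cannot recur soon. The generator uses spare input to correct for it, then removes the correction slowly.

Take the filter of Lemma 4, and write $\ell=\ell_d$, $\nu=\dot\phi$, $y=K*\nu$, $e=g*\nu$ and $u=\mu*\nu$. Fix $r$ as in (c), with $2r<s_1-t_-$. Set
$$\kappa=a_-r^d/d!,\qquad\eta=\kappa/(2\ell).$$
The signal
$$\Pi(t)=\int_r^\infty g(s)\,\nu(t+r-s)\,ds$$
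is continuous and causal. For a small $\delta>0$, call $t$ an *alarm* if $\|\Pi(t)\|\ge\int_r^\infty|g|-\delta$. At an alarm, the direction $n_t=\Pi(t)/\|\Pi(t)\|$ satisfies
$$\int_r^\infty|g(s)|\,\|\nu(t+r-s)-n_t\operatorname{sgn}g(s)\|^2\,ds\le2\delta . \tag{16}$$

Suppose $t$ and $t+a$ are both alarms. The quantity $\|n_t\operatorname{sgn}g(s)-n_{t+a}\operatorname{sgn}g(s+a)\|^2$ is affine in $n_t^Tn_{t+a}\in[-1,1]$. So (16) implies $\Theta(a)\le8\delta$, where
$$\Theta(a)=\min_\pm\int_r^\infty\min\{|g(s)|,|g(s+a)|\}\,\big(\operatorname{sgn}g(s)\pm\operatorname{sgn}g(s+a)\big)^2ds .$$
The function $\Theta$ is continuous. It is positive for $a>0$ by (a) and (c). Hence, for any fixed $A$ and sufficiently small $\delta$, no two alarms are separated by a time in $[r,A]$.

Let $t_1$ be the first alarm, and let $t_{j+1}$ be the first alarm at or after $t_j+A$. Every alarm then lies in some $[t_j,t_j+r)$. Define a correction $\zeta$ that vanishes before $t_1$, starts at rest at each $t_j$, and satisfies
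$$\zeta^{(d)}=n_{t_j}-u\quad\text{on }[t_j,t_j+2r].$$
Afterwards it makes a slow return with $\|\zeta^{(d)}\|\le\eta$. Choose $A$ so that the return always ends by $t_j+A$. Both $A$ and a bound $Z$ on $\|\zeta\|_\infty$ are independent of $\delta$ and $\phi$.

For $0<\epsilon<1$, the causal output $y+\epsilon\zeta$ has $d$th derivative at most $1+\epsilon\eta$. Indeed, on $[t_j,t_j+2r]$ that derivative is a convex combination of $u$ and a unit vector.

Consider a time $t$ with $\|e(t)\|\ge\ell-\delta$, and let $n=e(t)/\|e(t)\|$. Then $t-r$ is an alarm, so $t-t_j\in[r,2r)$ for some $j$. In what follows, $o(1)$ is uniform in $\phi$ and $t$ as $\delta\to0$.

As in (16), $\nu$ is within $o(1)$ of $n$ in $L_1(t-s_1,t)$. By (16) itself, $\nu$ is within $o(1)$ of $n_{t_j}$ in $L_1(t-s_1,t_j)$. The latter interval has length at least $s_1-2r>0$, so $n^Tn_{t_j}=1-o(1)$. Separating the atom in (b) gives
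$$n^Tu(t-s)\le1-a_--a_-\,n^T\nu(t-s-t_-).$$
Since $2r+t_-<s_1$, it follows that
$$n^T\zeta(t)=\int_0^{t-t_j}\frac{s^{d-1}}{(d-1)!}\,n^T\big(n_{t_j}-u(t-s)\big)\,ds\ge2\kappa-o(1).$$
Fix $\delta<\ell/2$ so small that the right side is at least $\kappa$. At such times,
$$\|e-\epsilon\zeta\|\le\ell-\epsilon\kappa+\epsilon^2Z^2/\ell .$$
At all other times, $\|e-\epsilon\zeta\|\le\ell-\delta+\epsilon Z$. For small $\epsilon$, both bounds are at most $\ell-\epsilon\kappa/2=\ell(1-\epsilon\eta)$. Rescaling to unit authority gives
$$c_{d,m}\le\ell(1-\epsilon\eta)(1+\epsilon\eta)^{1/(d-1)}<\ell .$$

*Proof for $d=3$, $m=1$:* We first recall why $\ell_3=4\sqrt2/3$ [5], [6]. Let $F(t)=T_3(t/h-1)$ on $[0,3h/2]$, and continue the arc over $[h/2,3h/2]$ by successive even reflections. Then (12) gives $\|g\|_1\ge h-h^3/24$ for every linear generator. At $h=2\sqrt2$ this equals $2b_3=4\sqrt2/3$.

The optimal filter now has finite memory, so a different construction is needed. Write $v=\dot y$, $a=\ddot y$, $u=y^{(3)}$, and
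$$\alpha=v-a^2/2,\qquad\gamma=-v-a^2/2 .$$
On $[-1,1]$, let $q(\alpha)=\sqrt{(1-\alpha)/2}+\epsilon\varphi(\alpha)$, where $\varphi\ge0$ is a nonzero smooth function supported in $(-1/2,1/2)$. For small $\epsilon\ge0$, the product $qq'$ is close to $-1/4$, so $\alpha+q(\alpha)^2$ is increasing. Define the compact symmetric set
$$S=\{(v,a):\ \alpha,\gamma\ge-1,\ -q(\gamma)\le a\le q(\alpha)\}.$$

In the *up mode*, apply $u=1$ until $a=q(\alpha)$. This keeps $\alpha$ constant. Then follow that curve with $u=qq'/(1+qq')\in(-1,0)$ until $(v,a)=(1,0)$, and stay there. The *down mode* is the mirror image.

Both modes preserve $S$. In the up mode with $a<0$, $\gamma$ increases, so $a^2-q(\gamma)^2=-\alpha-\gamma-q(\gamma)^2$ decreases. With $a\ge0$, we have $\gamma\ge-\alpha-q(\alpha)^2\ge-1$.

Put
$$G(\alpha)=\int_\alpha^1\Big(\frac{1-x}{q(x)}+\frac{q(x)}2\Big)dx,\qquad f(v,a)=G(\alpha)-(1-\alpha)a+\frac{a^3}6 .$$
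Differentiation gives $\dot f=v-1$ in the up mode. Since $v\le1$ on $S$ and $f(1,0)=0$, we have $f\ge0$ on $S$. Let
$$\Sigma=f(v,a)+f(-v,-a)=G(\alpha)+G(\gamma)+2va .$$

We maximize $\Sigma$ on $S$, first for $\epsilon=0$. By symmetry, assume $a\ge0$. With $x=q(\alpha)\in[0,1]$ and $z=q(\gamma)=(1-x^2+a^2/2)^{1/2}$,
$$\Sigma=\tfrac{10}3(x^3+z^3)+2(1-2x^2)a+a^3,\qquad0\le a\le x .$$
This is strictly convex in $a$, and at $a=0$ it is at most $10/3$. Along $a=x$, its derivative in $x$ is $(2x-z)(x-2z)$, and $x<2z$. Hence the maximum is $8\sqrt2/3$. It is attained only at $a=x$, $z=2x$, that is, at $(\alpha,\gamma)=(5/9,-7/9)$.

Now let $\epsilon>0$ be small. Near this maximizer, $S$ and $G(\alpha)$ are unchanged, while $G(\gamma)$ falls by $\frac32\epsilon\int\varphi+O(\epsilon^2)$. Away from the maximizer and its mirror image, the strict inequality persists by compactness. So we can choose $\varepsilon$ with
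$$\max_S\Sigma<2\varepsilon<8\sqrt2/3 .$$

Let $p=\phi-y$ and $P_\pm=\pm p+f(\pm v,\pm a)$. Both start below $\varepsilon$. Since $|\dot\phi|\le1$, $P_+$ is nonincreasing in the up mode and $P_-$ is nonincreasing in the down mode. Start in the up mode, switch down when $P_-$ reaches $\varepsilon$, and switch up when $P_+$ does.

At a switch, the other quantity is at most $\max_S\Sigma-\varepsilon<\varepsilon$, so uniform continuity gives a positive dwell time. This defines a generator with $P_\pm\le\varepsilon$ at all times. Since $f\ge0$, we conclude that $|p|\le\varepsilon<\ell_3$. ∎

## IV. Numerical Example

Theorem 2 gives the following bounds, rounded outward.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Lower bound for all generators | 1 | 1.33 | 1.71 | 2.10 | 2.49 |
| Spline filter | 1 | 1.89 | 2.73 | 3.55 | 4.35 |

The quadrotors in [1] have $d=4$. Their $x$-channel filter has real poles proportional to $-(0.45,0.55,0.65,0.75)$. With these poles, $\|g\|_1\approx6.912$. The three extrema of $K'''$ are approximately $0.0339$, $-0.0191$ and $0.0029$, so $\|\mu\|\approx0.112$ and $I(K)\approx3.33$.

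At the same worst-case bound on the fourth derivative, the spline filter lowers this channel's worst-case residual by about 18%. By Theorem 4, a nonlinear generator improves even on the best linear filter. By Lemma 1 and Theorem 2, no deterministic causal controller can halve the residual at that bound.

## V. Conclusion

For saturated integrator chains with known speed and attack bounds, the least worst-case containment residual is $(2d/\pi+O(d^{1/3}))\,V(V/U)^{1/(d-1)}$ on every leader-rooted digraph. At high order, nearly optimal generators act as delay lines. Linear command filters are exactly optimal for $d=2$ and optimal to leading order, but strictly suboptimal for every $d\ge4$ and for $d=3$, $m=1$. The exact value of $c_{d,m}$ for $d\ge3$, the size of the gap $\ell_d-c_{d,m}$, and the existence of a gap for $d=3$, $m\ge2$ are not determined here.
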